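\documentclass[11pt]{article}
\usepackage{natbib,amssymb,amsmath,amsthm}

\newtheorem{Theorem}{{\bf Theorem}}
\newtheorem{Lemma}{{\bf Lemma}}
\newtheorem{Corollary}{{\bf Corollary}}
\newtheorem*{keywords}{\bf Keywords}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\WB}{\mathrm{WBIC}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Widely Applicable Bayesian Information Criterion\\ without Equilibrium}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The widely applicable Bayesian information criterion (WBIC) approximates the Bayes free energy of a singular model by an average over the posterior at the inverse temperature $1/\log n$, where $n$ is the sample size. In practice the average is taken along a Markov chain. The chain may need exponentially many steps to mix, and the equilibrium theory does not say what it returns before then.

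We answer this question for real analytic models with arbitrary singularities. Let a Metropolis chain start near any optimal parameter and run for any number $J\geq n$ of steps. We prove that the mean of the computed WBIC equals the free energy plus the Kullback-Leibler divergence of the sampled distribution from the tempered posterior. The remainder is $O_p(\sqrt{\log n})$, the same order as in equilibrium, and a corresponding identity holds for a single run. No mixing assumption is made.

Consequently, to leading order, the computed WBIC is an upper bound on the free energy. Its coefficient of $\log n$ decreases with the run length through a finite set of rational numbers, and it is consistent exactly when the divergence is $o_p(\log n)$. For deep linear networks of every depth, width and true rank, we prove consistency from every such start once $J/(n\log n)\to\infty$, although the chain need not have mixed.
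\end{abstract}

\begin{keywords}
Bayes free energy, WBIC, real log canonical threshold, Metropolis method, equipartition, deep linear network
\end{keywords}

\section{Introduction}

Neural networks, mixtures and reduced rank regressions are singular statistical models. Their optimal parameters form an analytic set, which may have several components and complicated singularities, and their posteriors are far from normal.

Let $p(x|w)$ be a model with a prior $\varphi(w)$ on $W\subset\RR^d$. For a sample $X_1,\dots,X_n$, the empirical loss and the Bayes free energy are
\begin{equation}\label{eq:F}
L_n(w)=-\frac1n\sum_{i=1}^n\log p(X_i|w),\qquad
\cF=-\log\int_W e^{-nL_n(w)}\varphi(w)dw .
\end{equation}
Singular learning theory gives $\cF\cong nL_n(w_0)+\lambda\log n$, where $w_0$ is an optimal parameter and $\lambda$ is the real log canonical threshold (RLCT) \citep{W2001,W2009,W2010}. The threshold depends on the unknown true distribution. \citet{W2013} removed this obstacle by proving that
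\begin{equation}\label{eq:equil}
\WB=\int nL_n\,d\pi=\cF+O_p(\sqrt{\log n}),
\end{equation}
where $\pi$ is the posterior at the inverse temperature $1/\log n$. The accuracy of WBIC was examined by \citet{Friel} and \citet{Imai}. Its localized form is the estimator of the local learning coefficient, which is now applied to large neural networks \citep{Lau}.

The quantity that is actually computed is
\begin{equation}\label{eq:WBICJ}
\WB_J=\frac1J\sum_{j=1}^J nL_n(w_j),
\end{equation}
where $w_1,w_2,\dots$ is a Markov chain with invariant distribution $\pi$. Eq.(\ref{eq:equil}) applies to $\WB_J$ after the chain has mixed. In a singular model this may never be observed, because the chain is confined both by barriers of the loss and by narrow passages through singularities. Nevertheless, experiments on reduced rank regression \citep{W2013} and deep linear networks \citep{Lau} recover the theoretical thresholds. \citet{HH} stress that global convergence guarantees do not account for such results.

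Several recent works approach this gap. \citet{Ohzeki} proposes a finite-time WBIC, under the modelling assumption that the law of the chain is the Gibbs measure of an analytic effective loss. \citet{Larsson} studies Langevin dynamics along the zero set of an analytic potential, and \citet{WZ} study logarithmically slow annealing in singular landscapes. \citet{HIS} and \citet{Son} prove polynomial bounds for algorithms that use many temperatures. To our knowledge, the value of eq.(\ref{eq:WBICJ}) before mixing has not been determined for general singular models.

Let $\mu$ be the law of a state chosen uniformly from $w_1,\dots,w_J$, and let $D(\mu\|\pi)$ be its Kullback-Leibler divergence from $\pi$. Our purpose is to show that, for every $J\geq n$,
\begin{equation}\label{eq:goal}
\EE[\WB_J]=\cF+D(\mu\|\pi)+O_p(\sqrt{\log n}),
\end{equation}
where $\EE$ averages over the chain. The initial distribution need only have a polynomially bounded density with respect to $\pi$, so it may be concentrated near a single optimal parameter. Eq.(\ref{eq:equil}) is the case $\mu=\pi$.

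We prove four theorems. Firstly, Theorem \ref{T:equi} shows that the energy and the entropy of every nearly stationary distribution are governed by one function with finitely many rational values. Secondly, Theorem \ref{T:main} gives eq.(\ref{eq:goal}) and its version for a single run. Thirdly, Theorem \ref{T:plateau} describes how the output changes with the run length. Lastly, Theorem \ref{T:dln} shows that the divergence term is $o_p(\log n)$ in all deep linear networks after slightly more than $n\log n$ steps.

Section 2 fixes the notation, and Section 3 recalls what we need from singular learning theory. The results are stated in Section 4 and proved in Section 5. Section 6 explains how to read the output of a chain and gives two examples. Sections 7 and 8 contain the discussion and the conclusion.

\begin{table}[tb]
\centering
\begin{tabular}{|c|c|c|}
\hline
Variable & Name & Place\\
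\hline
$\cF$ & Bayes free energy & eq.(\ref{eq:F})\\
$\WB_J$ & computed WBIC & eq.(\ref{eq:WBICJ})\\
\hline
$t,\ U$ & average and empirical energies & eq.(\ref{eq:tU})\\
$\pi,\ Z$ & tempered posterior and its normalizer & eq.(\ref{eq:tU})\\
$\cE$ & Dirichlet form & eq.(\ref{eq:dir})\\
$\mu,\ \rho$ & sampled distribution and $d\mu/d\pi$ & eq.(\ref{eq:mu})\\
\hline
$\cR,\ \lambda$ & set of thresholds and RLCT & eq.(\ref{eq:R})\\
$\kappa$ & threshold function & Section 3\\
\hline
\end{tabular}
\caption{Notation}\label{table:1}
\end{table}

\section{Statistical Models and Notations}

The main symbols are listed in Table \ref{table:1}. The sample is drawn independently from a density $q$. Let $w_0\in W$ minimize $-\int q(x)\log p(x|w)dx$, and put
\[
f(x,w)=\log\frac{p(x|w_0)}{p(x|w)},\quad K(w)=\int f(x,w)q(x)dx,\quad
K_n(w)=\frac1n\sum_{i=1}^n f(X_i,w).
\]
The optimal set is $W_0=\{w\in W;K(w)=0\}$. Throughout, $\Lambda=\log n$ and
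\begin{equation}\label{eq:tU}
t(w)=\frac{nK(w)}{\Lambda},\qquad U(w)=\frac{nK_n(w)}{\Lambda},\qquad
\pi(w)=\frac{e^{-U(w)}\varphi(w)}{Z},
\end{equation}
where $Z$ is the normalizer and $\pi=0$ outside $W$. Thus
\begin{equation}\label{eq:LU}
nL_n(w)=nL_n(w_0)+\Lambda U(w).
\end{equation}

Let $\gamma_n$ be the density of the normal distribution $\mathcal N(0,I/n)$ on $\RR^d$. The Metropolis kernel $P$ proposes $w'$ with density $\gamma_n(w'-w)$ and accepts it with probability $\min\{1,\pi(w')/\pi(w)\}$. Its Dirichlet form is
\begin{align}
\cE(v)&=\int v\,(v-Pv)\,d\pi\nonumber\\
&=\frac12\iint (v(w)-v(w'))^2\min\{\pi(w),\pi(w')\}\gamma_n(w'-w)\,dw\,dw'.\label{eq:dir}
\end{align}
Let $w_1,w_2,\dots$ be the chain with kernel $P$ and initial distribution $\nu$. The symbols $\PP$ and $\EE$ refer to this chain, with the sample held fixed. The sampled distribution and its density are
\begin{equation}\label{eq:mu}
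\mu=\frac1J\sum_{j=1}^J\PP(w_j\in\cdot\,),\qquad \rho=\frac{d\mu}{d\pi},
\end{equation}
and $D(\mu\|\pi)=\int\log\rho\,d\mu$.

\medskip\noindent
{\bf Definition.} Fix a constant $A\geq1$, which may be arbitrarily large. The initial distribution $\nu$ is called {\it admissible} if $\nu\leq n^A\pi$. It may depend on the sample.

\medskip\noindent
{\bf Remark.} (1) If $\nu$ is admissible, so is $\nu P^j$. Hence any burn-in period is allowed.\\
(2) Suppose that $\varphi>0$, and let $w^*$ be any point of $W_0$ or a maximum likelihood estimator. In the setting of the next section, the uniform distribution on the points of $W$ within $n^{-1/2}$ of $w^*$ is admissible for large $A$. Indeed, its density is $O(n^{d/2})$, while $U$ is bounded on its support by eq.(\ref{eq:Ut}) and eq.(\ref{eq:osc}) below.

\section{Singular Learning Theory}

{\bf Fundamental Conditions.}\\
(1) $W$ is compact, has nonempty interior, and is defined by finitely many analytic inequalities.\\
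(2) $\varphi=\varphi_1\varphi_2$, where $\varphi_1\geq0$ is analytic and $\varphi_2>0$ is smooth.\\
(3) The map $w\mapsto f(\cdot,w)$ is an $L^6(q)$-valued analytic function on an open set containing $W$, and $K$ does not vanish identically on any open set.\\
(4) For some $c>0$, $K(w)\geq c\int f(x,w)^2q(x)dx$ on an open neighborhood of $W_0$ in $\RR^d$.\\
(5) There is $C$ such that, for all $w\in W$ and $0<r\leq1$,
\[
0<\sup_{W\cap B(w,r)}\varphi\leq Cr^{-d}\int_{W\cap B(w,r/2)}\varphi(w')dw',
\]
where $B(w,r)$ is the Euclidean ball.

\medskip\noindent
{\bf Remark.} Conditions (1)-(4) are those of \citet{W2013}, with (4) required on the open set on which the singularities are resolved. The true distribution need not be realizable. Condition (5) excludes cusps of $W$, in which almost every proposal is rejected. It holds if $W$ is convex and $\varphi_1$ is positive on $W$ or is a polynomial. In that case $W\cap B(w,r/2)$ contains a ball of radius $cr$, and all norms on polynomials of bounded degree are equivalent.

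\medskip
The next two lemmas are known. The first is the resolution theorem \citep{Hironaka,Atiyah}, applied simultaneously to $K$, $\varphi_1$ and the functions defining $W$, followed by a partition of unity and a division into orthants; see \citet[Chapters 2 and 6]{W2009}.

\begin{Lemma}[Standard Representation]\label{L:chart}
There are $\epsilon>0$ and finitely many charts $\alpha$ with the following properties. A chart consists of a cube $[0,r_\alpha]^d$ with $r_\alpha\leq1$, an analytic map $g_\alpha$ from the closed cube to $W$ that is injective on the open cube, multi-indices $k\neq0$ and $h$ of nonnegative integers, and a smooth function $b_\alpha\geq0$ that vanishes near the faces $u_j=r_\alpha$. Moreover:\\
(1) $K(g_\alpha(u))=u^{2k}$.\\
(2) The image of $u^hdu$ under $g_\alpha$ is at most a constant times $\varphi\,dw$.\\
(3) The image of $u^hb_\alpha du$ is $\psi_\alpha\varphi\,dw$, where $\sum_\alpha\psi_\alpha=1$ almost everywhere on $\{w\in W;K(w)\leq\epsilon\}$.
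\end{Lemma}

In each chart put $\lambda_j=(h_j+1)/(2k_j)$, which is $\infty$ if $k_j=0$. Define
\begin{equation}\label{eq:R}
\cR=\{\text{finite values of }\lambda_j\text{ in all charts}\},\qquad \lambda=\min\cR .
\end{equation}
Then $\lambda$ is the RLCT, and $\int e^{-aK}\varphi\,dw\asymp a^{-\lambda}(\log a)^{m-1}$ as $a\to\infty$, for an integer $m\geq1$.

\medskip\noindent
{\bf Definition.} (Threshold Function) In the chart $\alpha$, let $i(u)$ be the index of the smallest coordinate $u_i$ among those with $k_i>0$, and put $\kappa_\alpha(u)=\lambda_{i(u)}$. For $K(w)\leq\epsilon$, let $\kappa(w)=\kappa_\alpha(g_\alpha^{-1}(w))$, where $\alpha$ maximizes $\psi_\alpha(w)$. Ties are broken by a fixed order. Wherever $\kappa$ is not yet defined, put $\kappa=\lambda$.

\medskip
The function $\kappa:W\to\cR$ gives the threshold of the nearest divisor. It depends neither on $n$ nor on the sample.

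\begin{Lemma}\label{L:data}
Let $\Xi_n$ be the smallest number such that $|K_n-K|\leq\Xi_n\sqrt{K/n}$ on $W$. Then $\Xi_n=O_p(1)$.
\end{Lemma}

This is the tightness of the two empirical processes in \citet[Theorems 5.9, 5.10 and 6.1--6.3]{W2009} and \citet{W2010}; see also \citet[Section 5]{W2013}.

\medskip\noindent
{\bf Convention.} We fix $\Xi$, consider samples with $\Xi_n\leq\Xi$, and take $n$ sufficiently large. Constants $C,c>0$ and the symbol $O$ depend only on $(q,p,\varphi)$, $A$ and $\Xi$. In particular they do not depend on $n$, $J$, $\nu$ or the sample. By Lemma \ref{L:data}, such bounds yield $O_p$ statements under the joint law of the sample and the chain.

\medskip
Under this convention,
\begin{equation}\label{eq:Ut}
|U-t|\leq\Xi\sqrt{t/\Lambda},\qquad t/2-1\leq U\leq 2t+1 .
\end{equation}
Likewise $nK/2-C\leq nK_n\leq 2nK+C$. It follows that
\begin{equation}\label{eq:FZ}
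\cF=nL_n(w_0)+\lambda\Lambda+O(\log\Lambda),\qquad \log Z=-\lambda\Lambda+O(\log\Lambda).
\end{equation}

\section{Main Results}

The Fundamental Conditions are assumed throughout. The first theorem concerns distributions that change slowly under $P$. Such a distribution may be almost singular with respect to $\pi$.

\begin{Theorem}[Equipartition without Equilibrium]\label{T:equi}
Let $\mu=\rho\pi$ be any probability distribution with $\rho\leq n^A$ and $\cE(\sqrt\rho)\leq(\log n)^A/n$. Then
\begin{align}
\Bigl|\int (U-\kappa)\,d\mu\Bigr|&\leq\frac{C}{\sqrt{\log n}},\label{eq:energy}\\
\int\bigl|\log\rho-(\kappa-\lambda)\log n\bigr|\,d\mu&\leq C\sqrt{\log n}.\label{eq:entropy}
\end{align}
\end{Theorem}

\begin{Theorem}[Main Theorem]\label{T:main}
Let $\nu$ be admissible, let $J\geq n$, and let $\mu$ and $\rho$ be given by eq.(\ref{eq:mu}). Then
\begin{equation}\label{eq:path}
\EE\,\Bigl|\WB_J-\cF-\frac1J\sum_{j=1}^J\log\rho(w_j)\Bigr|\leq C\sqrt{\log n}.
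\end{equation}
In particular,
\[
\bigl|\EE[\WB_J]-\cF-D(\mu\|\pi)\bigr|\leq C\sqrt{\log n}.
\]
Moreover, with $\PP$-probability at least $1-2/n$,
\begin{equation}\label{eq:pathk}
\Bigl|\WB_J-nL_n(w_0)-\frac{\log n}{J}\sum_{j=1}^J\kappa(w_j)\Bigr|\leq C\sqrt{\log n}.
\end{equation}
\end{Theorem}

The order $\sqrt{\log n}$ cannot be lowered in general, because it is attained in equilibrium by the fluctuation term in the main theorem of \citet{W2013}. Two corollaries follow.

\begin{Corollary}\label{C:iff}
In the setting of Theorem \ref{T:main}, $\WB_J=\cF+o_p(\log n)$ if and only if $D(\mu\|\pi)=o_p(\log n)$.
\end{Corollary}

\begin{Corollary}\label{C:bound}
Assume that $\varphi>0$ on $W$. For every initial distribution, admissible or not, and every $J\geq n$,
\[
\PP\bigl(\WB_J\geq\cF-C\sqrt{\log n}\bigr)\geq1-3/n .
\]
\end{Corollary}

To describe the dependence on time, let $J_r=2^rn$ and $I_r=\{J_r+1,\dots,2J_r\}$ for $r=0,1,2,\dots$. The coefficient of $\log n$ measured in the window $I_r$ is
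\[
\hat\lambda_r=\frac{1}{\log n}\Bigl(\frac1{J_r}\sum_{j\in I_r}nL_n(w_j)-nL_n(w_0)\Bigr).
\]

\begin{Theorem}[Rational Plateaus]\label{T:plateau}
Let $\nu$ be admissible.\\
(1) For all $r<r'$, $\EE[(\hat\lambda_{r'}-\hat\lambda_r)_+]\leq C/\sqrt{\log n}$.\\
(2) There are numbers $\Delta_r\geq0$ with $\sum_{r=0}^\infty\Delta_r\leq A$ such that, for all $r$,
\[
\EE[\dist(\hat\lambda_r,\cR)]\leq\Delta_r+C/\sqrt{\log n}.
\]
\end{Theorem}

Thus, for any $\delta>0$, the mean distance to the finite set $\cR$ is at most $\delta+o(1)$ in all but $A/\delta$ of the infinitely many windows.

The last theorem treats the deep linear network
\begin{equation}\label{eq:dln}
y=B_HB_{H-1}\cdots B_1x+\text{noise},\qquad w=(B_1,\dots,B_H).
\end{equation}
The matrices have arbitrary compatible sizes. The input and the noise are independent, centered, nondegenerate normal vectors with fixed laws. The data follow eq.(\ref{eq:dln}) with a product $B^*$ of any rank. The case $H=2$ is reduced rank regression.

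\begin{Theorem}[Deep Linear Networks]\label{T:dln}
Let $W$ be a closed ball centered at the origin whose interior contains a factorization of $B^*$, and let $\varphi$ be smooth and positive on $W$. If $\nu$ is admissible and $J/(n\log n)\to\infty$, then
\[
\WB_J=\cF+o_p(\log n).
\]
\end{Theorem}

\noindent
{\bf Remark.} Theorem \ref{T:dln} cannot be deduced from a mixing time. Already for scalars with $B_2B_1=1$, the set $W_0$ has two components, separated by a barrier of order $n/\log n$ in $U$.

\section{Proofs of Main Results}

Put $M=2(A+\lambda+4)$ and $W_*=\{w\in W;t(w)\leq2M\Lambda\}$. For large $n$, $W_*\subset\{K\leq\epsilon\}$. By eq.(\ref{eq:FZ}),
\begin{equation}\label{eq:tail}
n^Ae^{-M\Lambda/2}/Z\leq n^{-3}.
\end{equation}
Hence, by eq.(\ref{eq:Ut}), every $\mu\leq n^A\pi$ satisfies $\mu(t>M\Lambda)=O(n^{-3})$. Note also that $|U|\leq Cn$ on $W$ and $|U-t|\leq C$ on $W_*$.

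\subsection{First Preparation for Proof of Theorem \ref{T:equi}}

We first replace a density by a smooth function whose gradient is controlled by the Dirichlet form.

\begin{Lemma}\label{L:smooth}
Let $\rho\leq n^A$ be a probability density with respect to $\pi$. There is a smooth function $G$ on a neighborhood of $W$ such that $0\leq G\leq n^A$ and
\[
\int_{W_*}\bigl(|G-\rho|+n^{-1/2}|\nabla G|\bigr)d\pi\leq C\sqrt{\cE(\sqrt\rho)} .
\]
\end{Lemma}

\noindent(Proof of Lemma \ref{L:smooth}) Let $\sigma=n^{-1/2}$. Since $K$ is smooth and nonnegative on an open neighborhood of the compact set $W_0$, we have $|\nabla K|\leq C\sqrt K$ near $W_0$. For $w\in W_*$ and $w'\in W\cap B(w,\sigma)$, Taylor's formula gives
\[
|t(w')-t(w)|\leq C\bigl(\sqrt{t(w)/\Lambda}+1/\Lambda\bigr)\leq C .
\]
By eq.(\ref{eq:Ut}), it follows that
\begin{equation}\label{eq:osc}
|U(w')-U(w)|\leq C .
\end{equation}
Take a smooth function $0\leq\eta\leq1$ that equals one on $B(0,1/2)$ and is supported in $B(0,1)$. Define
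\begin{align*}
Q(w)&=\int_W\eta\Bigl(\frac{w-w'}{\sigma}\Bigr)\varphi(w')dw',\\
G(w)&=\frac1{Q(w)}\int_W\eta\Bigl(\frac{w-w'}{\sigma}\Bigr)\rho(w')\varphi(w')dw' .
\end{align*}
Condition (5) gives $Q(w)\geq c\sigma^d\sup_{W\cap B(w,\sigma)}\varphi>0$. The gradient of $G$ is
\[
\nabla G(w)=\frac{1}{\sigma Q(w)}\int_W\nabla\eta\Bigl(\frac{w-w'}{\sigma}\Bigr)(\rho(w')-G(w))\varphi(w')dw' .
\]
Writing $\rho(w')-G(w)=(\rho(w')-\rho(w))+(\rho(w)-G(w))$, we obtain
\[
|G(w)-\rho(w)|+\sigma|\nabla G(w)|\leq\frac{C}{Q(w)}\int_{W\cap B(w,\sigma)}|\rho(w')-\rho(w)|\varphi(w')dw' .
\]
For $w\in W_*$ and $w'\in W\cap B(w,\sigma)$, the lower bound on $Q$ and eq.(\ref{eq:osc}) show that
\[
\pi(w)\varphi(w')/Q(w)\leq C\min\{\pi(w),\pi(w')\}\gamma_n(w'-w).
\]
Now integrate over $W_*$, factor $\rho(w')-\rho(w)$ as a difference of squares, and apply the Cauchy-Schwarz inequality. (Q.E.D.)

\subsection{Second Preparation for Proof of Theorem \ref{T:equi}}

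Let $G$ be as in Lemma \ref{L:smooth}. Functions of $w$ are regarded as functions on each chart. For a family $F=(F_\alpha)$ of functions on the charts, write
\[
\langle F\rangle_\alpha=\frac1Z\int F_\alpha\,G\,u^hb_\alpha\,du,\qquad
\langle F\rangle=\sum_\alpha\langle F\rangle_\alpha .
\]
A locally Lipschitz function $\theta$ on the open cube is called a {\it $j$-weight} if
\[
|\theta|\leq C,\qquad |u_j\partial_j\theta|\leq C/\Lambda,\qquad
\theta=0\ \text{ where }u_j\geq e^{-\sqrt\Lambda}.
\]
The following lemma is the classical integration by parts behind the equipartition law. We apply it to the vector field $\theta u_j\partial_j$, whose image in $W$ is very short.

\begin{Lemma}\label{L:parts}
Let $\theta$ be a $j$-weight, and let $\omega$ be a $C^1$ function on $[0,\infty)$ supported in $[0,2M\Lambda]$. Then
\[
\bigl|\langle\theta\,\{(h_j+1)\omega(t)+2k_jt\,\omega'(t)\}\rangle_\alpha\bigr|
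\leq\frac CZ\int_W|\omega(t)|\Bigl(\frac G\Lambda+e^{-\sqrt\Lambda}|\nabla G|\Bigr)\varphi\,dw .
\]
\end{Lemma}

\noindent(Proof of Lemma \ref{L:parts}) The function $u_j\theta\,\omega(t)Gu^hb_\alpha$ vanishes on the faces $u_j=0$ and $u_j=r_\alpha$, so its $j$-th derivative has integral zero. Since $u_j\partial_jt=2k_jt$, differentiating $u_ju^h\omega(t)$ produces the left hand side. On the support of $\theta$,
\[
|u_j\partial_j\theta|+|u_j\partial_jb_\alpha|\leq C/\Lambda,\qquad
|u_j\partial_j(G\circ g_\alpha)|\leq Ce^{-\sqrt\Lambda}|\nabla G|\circ g_\alpha .
\]
Lemma \ref{L:chart}(2) therefore bounds the other terms. (Q.E.D.)

\medskip
We now construct the weights. Put
\[
s_j=-\log u_j,\quad
x_j=\min\Bigl\{1,\frac{(s_j-\sqrt\Lambda)_+}{\Lambda}\Bigr\},\quad
y=\min\Bigl\{1,\frac{(-\log t)_+}{\Lambda}\Bigr\}.
\]
Then
\begin{equation}\label{eq:ks}
\sum_j2k_js_j=\Lambda-\log\Lambda-\log t ,
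\end{equation}
which is at least $\Lambda/2$ on $W_*$. Hence there is a constant $c_0>0$ with
\begin{equation}\label{eq:xi}
x_{i(u)}\geq c_0\quad\text{on }W_* .
\end{equation}
For $k_j>0$, let
\[
\theta_j=x_j\Big/\max\Bigl\{c_0,\sum_{k_i>0}x_i\Bigr\}.
\]
On $W_*$ we have $\sum_{k_j>0}\theta_j=1$ and $\theta_{i(u)}\geq1/d$. Each of $\theta_j$, $x_ix_j$ and $x_jy$ is a $j$-weight.

Lastly, fix a smooth nonincreasing function $\chi$ that equals one on $[0,1]$ and zero on $[2,\infty)$, and put $\omega_0=e^{-t}\chi(t/(M\Lambda))$.

\subsection{Proof of Theorem \ref{T:equi}}

By Lemma \ref{L:smooth},
\begin{equation}\label{eq:G}
\int_{W_*}|G-\rho|d\pi\leq n^{-1/3},\qquad\int_{W_*}|\nabla G|d\pi\leq C\Lambda^{A/2}.
\end{equation}
Since $e^{-t}\asymp e^{-U}$ on $W_*$, we have $\langle\omega_0\rangle\leq C$.

\medskip\noindent{\it Step 1: the energy.}
Apply Lemma \ref{L:parts} with $\omega=t^a\omega_0$, where $a=0$ or $1$. The term containing $\chi'$ is negligible by eq.(\ref{eq:tail}), and the gradient term is $O(1/\Lambda)$ by eq.(\ref{eq:G}). So every $j$-weight satisfies
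\begin{equation}\label{eq:ward}
\bigl|\langle\theta\,\{h_j+1+2k_j(a-t)\}\,t^a\omega_0\rangle_\alpha\bigr|
\leq C(1+\langle t^a\omega_0\rangle)/\Lambda .
\end{equation}
Take $\theta=\theta_j$, divide by $2k_j$, and sum over $j$ and $\alpha$. The case $a=0$ gives
\begin{equation}\label{eq:mean}
\langle t\omega_0\rangle=\Bigl\langle\sum_{k_j>0}\theta_j\lambda_j\,\omega_0\Bigr\rangle+O(1/\Lambda).
\end{equation}
Thus $\langle t\omega_0\rangle\leq C$, and the case $a=1$ then gives $\langle t^2\omega_0\rangle\leq C$.

\medskip\noindent{\it Step 2: only one threshold is active at a time.}
Let $a=0$ in eq.(\ref{eq:ward}). If $\lambda_i\neq\lambda_j$, use $\theta=x_ix_j$ both as an $i$-weight and as a $j$-weight, and eliminate $t$ from the two relations. Since $k_i(h_j+1)\neq k_j(h_i+1)$, the result is
\[
\langle x_ix_j\omega_0\rangle_\alpha\leq C/\Lambda .
\]
The choice $\theta=x_jy$, together with $ty\leq1/\Lambda$, gives $\langle x_jy\,\omega_0\rangle_\alpha\leq C/\Lambda$. Define
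\[
R_\alpha(u)=y+\sum_{j:\ \lambda_j\neq\kappa_\alpha(u)}x_j .
\]
By eq.(\ref{eq:xi}), these estimates imply
\begin{equation}\label{eq:Rsmall}
\langle R\,\omega_0\rangle\leq C/\Lambda .
\end{equation}
On $W_*$ we have $|\sum_{k_j>0}\theta_j\lambda_j-\kappa_\alpha|\leq CR_\alpha$. Therefore eq.(\ref{eq:mean}) becomes
\begin{equation}\label{eq:mean2}
\sum_\alpha\langle(t-\kappa_\alpha)\omega_0\rangle_\alpha=O(1/\Lambda).
\end{equation}

Let $\Sigma=\sum_j(h_j+1)s_j$ and $S=\{t\leq M\Lambda,\ \max_js_j\leq M\Lambda\}$. On $S$,
\[
s_j\leq\sqrt\Lambda+M\Lambda x_j,\qquad|\log t|\leq\log(M\Lambda)+C\Lambda y .
\]
The difference $\Sigma-\kappa_\alpha\sum_j2k_js_j$ involves only those $s_j$ with $\lambda_j\neq\kappa_\alpha$. By eq.(\ref{eq:ks}),
\begin{equation}\label{eq:Sigma}
|\Sigma-\kappa_\alpha\Lambda|\leq C(\sqrt\Lambda+\Lambda R_\alpha)\quad\text{on }S .
\end{equation}

\medskip\noindent{\it Step 3: the entropy.}
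Because $u^hdu=e^{-\Sigma}ds$, the measure $\langle\,\cdot\,\omega_0\rangle_\alpha$ has the density
\begin{equation}\label{eq:p}
p_\alpha(s)=Z^{-1}G\,\omega_0\,e^{-\Sigma}b_\alpha
\end{equation}
in the variables $s$. Extended by zero, this is a $C^1$ function on $\RR^d$. Lemma \ref{L:chart}(2) and eq.(\ref{eq:G}) give
\[
\int(p_\alpha+|\nabla_sp_\alpha|)ds\leq C\int_{W_*}\bigl(|\nabla G|+(1+t)G\bigr)d\pi\leq\Lambda^C .
\]
By the Sobolev embedding $W^{1,1}(\RR^d)\subset L^{1+1/d}(\RR^d)$, we have $\int p_\alpha^{1+1/d}ds\leq\Lambda^C$. Each of the following sets has $p_\alpha$-mass $O(1/\Lambda)$.
\begin{itemize}
\item The complement of $S$, by eq.(\ref{eq:tail}).
\item The set $\{p_\alpha>e^{\sqrt\Lambda}\}$, by the bound on $\int p_\alpha^{1+1/d}ds$.
\item The set $S\cap\{p_\alpha<e^{-\sqrt\Lambda}\}$, because $S$ has $s$-volume at most $(M\Lambda)^d$.
\item The set $\{b_\alpha<1/\Lambda\}$, by Lemma \ref{L:chart}(2).
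\item The set $\{|\rho-G|>G/2\}$, by eq.(\ref{eq:G}).
\end{itemize}
Outside these sets, the logarithm of eq.(\ref{eq:p}) shows that $|\log\rho-\Sigma-\log Z|\leq C\sqrt\Lambda+t$. By eq.(\ref{eq:Sigma}) and eq.(\ref{eq:FZ}), there we have
\[
E_\alpha:=|\log\rho-(\kappa_\alpha-\lambda)\Lambda|\leq C(\sqrt\Lambda+t+\Lambda R_\alpha).
\]
Put $\bar E_\alpha=\min\{E_\alpha,(A+\max\cR)\Lambda\}$. By Step 1 and eq.(\ref{eq:Rsmall}),
\begin{equation}\label{eq:Ebar}
\langle\bar E\,\omega_0\rangle\leq C\sqrt\Lambda .
\end{equation}

\medskip\noindent{\it Step 4: return to $\mu$.}
Write $\mu[F]=\sum_\alpha\int_{t\leq M\Lambda}\psi_\alpha F_\alpha\,d\mu$. On $W_*$ we have $e^{-U}=e^{-t}(1+O(\sqrt{t/\Lambda}))$. Together with eq.(\ref{eq:tail}), eq.(\ref{eq:G}) and $\langle(1+t)^2\omega_0\rangle\leq C$, this gives
\begin{align}
\mu[F]&\leq C\langle F\omega_0\rangle+O(n^{-1/4})&&\text{if }0\leq F\leq C\Lambda,\label{eq:c1}\\
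\mu[F]&=\langle F\omega_0\rangle+O(\Lambda^{-1/2})&&\text{if }|F|\leq C(1+t).\label{eq:c2}
\end{align}
Since $\rho\leq n^A$, we have $E_\alpha\leq\bar E_\alpha+(-\log\rho)_+$, and $\int(-\log\rho)_+d\mu\leq1$. Hence eq.(\ref{eq:Ebar}) and eq.(\ref{eq:c1}) give $\mu[E]\leq C\sqrt\Lambda$. In the chart that defines $\kappa(w)$, the weight $\psi_\alpha(w)$ is at least the reciprocal of the number of charts. The region $t>M\Lambda$ contributes $O(1)$. This proves eq.(\ref{eq:entropy}).

By the triangle inequality, $\mu[E]\leq C\sqrt\Lambda$ and eq.(\ref{eq:entropy}) imply $\mu[\,|\kappa_\alpha-\kappa|\,]\leq C/\sqrt\Lambda$. Then eq.(\ref{eq:mean2}) and eq.(\ref{eq:c2}) give $\int(t-\kappa)d\mu=O(\Lambda^{-1/2})$. In particular $\int t\,d\mu\leq C$, so $\int|U-t|d\mu\leq C/\sqrt\Lambda$ by eq.(\ref{eq:Ut}). This proves eq.(\ref{eq:energy}). (Q.E.D.)

\subsection{Proof of Theorem \ref{T:main}}

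The sampled distribution is nearly stationary, even after conditioning on an unlikely event. We show this with the test function of \citet{DV}.

\begin{Lemma}\label{L:DV}
Let $\nu$ be admissible, and let $\mathcal A$ be an event with $\PP(\mathcal A)\geq1/n$. Let $\rho_{\mathcal A}$ be the density of $J^{-1}\sum_{j=1}^J\PP(w_j\in\cdot\,|\mathcal A)$ with respect to $\pi$. Then
\[
\rho_{\mathcal A}\leq n^{A+1},\qquad\cE(\sqrt{\rho_{\mathcal A}})\leq C\log(nJ)/J .
\]
\end{Lemma}

\noindent(Proof of Lemma \ref{L:DV}) The first bound follows from $\nu P^j\leq n^A\pi$. Put $g=\sqrt{\rho_{\mathcal A}}$ and $v=g+1/J$. The product $\prod_{j=1}^Jv(w_{j+1})/Pv(w_j)$ has mean one. By Jensen's inequality, its logarithm has conditional mean at most $\log n$ given $\mathcal A$. Since $|\log v(w_{J+1})-\log v(w_1)|\leq C\log(nJ)$,
\[
J\int g^2\log\frac{v}{Pv}\,d\pi\leq C\log(nJ).
\]
On the other hand, $\log x\geq1-1/x$ and $v-Pv=g-Pg$, so
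\[
\int g^2\log\frac v{Pv}\,d\pi\geq\int\Bigl(g-\frac{g}{Jv}\Bigr)(g-Pg)\,d\pi\geq\cE(g)-\frac1J .
\]
The last inequality uses $g\leq v$, $Pg\geq0$ and $\int g\,d\pi\leq1$. (Q.E.D.)

\medskip
For later use, assume only that $J\geq n/\Lambda$. Let $Y=J^{-1}\sum_{j=1}^J(U-\kappa)(w_j)$. By Lemma \ref{L:DV}, Theorem \ref{T:equi} applies to $\rho_{\mathcal A}$ with $A+3$ in place of $A$. So there is a constant $C_1$ such that
\[
|\EE[Y|\mathcal A]|\leq C_1/\sqrt\Lambda\quad\text{whenever }\PP(\mathcal A)\geq1/n .
\]
Neither of the events $\{\pm Y>C_1/\sqrt\Lambda\}$ can satisfy this inequality. Therefore
\begin{equation}\label{eq:conc}
\PP(|Y|>C_1/\sqrt\Lambda)\leq2/n .
\end{equation}
By eq.(\ref{eq:LU}), this is eq.(\ref{eq:pathk}). Since $|U|\leq C\Lambda+Cn\mathbf 1\{t>M\Lambda\}$, the exceptional event contributes $O(\Lambda/n)$ to $\EE|Y|$, and so
\begin{equation}\label{eq:L1}
\EE|Y|\leq C/\sqrt\Lambda .
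\end{equation}
By eq.(\ref{eq:LU}) and eq.(\ref{eq:FZ}),
\begin{equation}\label{eq:dec}
\WB_J-\cF=\frac\Lambda J\sum_{j=1}^J(\kappa(w_j)-\lambda)+\Lambda Y+O(\log\Lambda).
\end{equation}
Lemma \ref{L:DV} with the sure event shows that eq.(\ref{eq:entropy}) holds for $\mu$. Combining it with eq.(\ref{eq:L1}) and eq.(\ref{eq:dec}) gives eq.(\ref{eq:path}). Finally, $J^{-1}\sum_j\log\rho(w_j)$ has mean $D(\mu\|\pi)$. (Q.E.D.)

\subsection{Proof of Corollary \ref{C:iff}}

The variable $\Theta=J^{-1}\sum_j(\kappa(w_j)-\lambda)$ is nonnegative and bounded by a constant. By eq.(\ref{eq:dec}) and eq.(\ref{eq:entropy}),
\[
(\WB_J-\cF)/\Lambda=\Theta+o_p(1),\qquad D(\mu\|\pi)/\Lambda=\EE[\Theta]+o_p(1).
\]
Each of $\Theta$ and $\EE[\Theta]$ tends to zero in probability exactly when their common unconditional mean tends to zero. (Q.E.D.)

\subsection{Proof of Corollary \ref{C:bound}}

Let $\tau$ be the first time with $U(w_\tau)\leq\Lambda$. Before $\tau$ we have $U>\lambda$, so we may assume that $\tau\leq J$. The point $w_\tau$ lies in $W_*$. By eq.(\ref{eq:osc}), Condition (5) and $\varphi>0$, a proposal from it is accepted with probability at least $c$. Hence the chain reaches its next state at a time $\tau'\leq\tau+\Lambda^2$, except with probability at most $1/n$.

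Since $\pi(w_\tau)\geq c/n$, the conditional density of $w_{\tau'}$, given $\tau'$ and the earlier states, is at most
\[
Cn^{d/2}\,\pi(\cdot)/\pi(w_\tau)\leq n^{d/2+2}\,\pi(\cdot).
\]
If at least $n/\Lambda$ steps remain, eq.(\ref{eq:conc}) applies to them. As $\kappa\geq\lambda$, the average of $U$ over these steps is at least $\lambda-C/\sqrt\Lambda$, except with probability at most $2/n$. In either case at most $\Lambda^2+n/\Lambda$ times have not been accounted for, and $U\geq-1$ at those times. Thus $J^{-1}\sum_jU(w_j)\geq\lambda-C/\sqrt\Lambda$. Now use eq.(\ref{eq:LU}) and eq.(\ref{eq:FZ}). (Q.E.D.)

\subsection{Proof of Theorem \ref{T:plateau}}

Let $\mu_r=\rho_r\pi$ be the sampled distribution of the window $I_r$. For $r<r'$, choose $j\in I_r$ and $j'\in I_{r'}$ uniformly and independently of each other and of the chain. Since $1\leq j'-j\leq2J_{r'}$,
\[
\EE\Bigl[\frac{\rho_{r'}(w_{j'})}{\rho_r(w_j)}\Bigr]
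\leq\frac1{J_{r'}}\sum_{l=1}^{2J_{r'}}\int\frac{P^l\rho_{r'}}{\rho_r}\,d\mu_r\leq2 .
\]
So the positive part of $\log\rho_{r'}(w_{j'})-\log\rho_r(w_j)$ has mean at most $2$. Applying eq.(\ref{eq:entropy}) to both windows gives
\begin{equation}\label{eq:mono}
\EE[(\kappa(w_{j'})-\kappa(w_j))_+]\leq C/\sqrt\Lambda .
\end{equation}
By eq.(\ref{eq:L1}), $\hat\lambda_r$ differs from the average of $\kappa$ over $I_r$ by $O(\Lambda^{-1/2})$ in $L^1$. Statement (1) now follows from Jensen's inequality.

Next, $\mu_{r+1}=\mu_r(P^{J_r}+P^{2J_r})/2$. Hence $D_r=D(\mu_r\|\pi)$ is nonincreasing, and $D_0\leq A\Lambda$. Put $\Delta_r=(D_r-D_{r+1})/\Lambda$ and take $r'=r+1$. By eq.(\ref{eq:entropy}), $\kappa(w_j)-\kappa(w_{j'})$ has mean $\Delta_r+O(\Lambda^{-1/2})$. With eq.(\ref{eq:mono}), this gives
\[
\EE|\kappa(w_j)-\kappa(w_{j'})|\leq\Delta_r+C/\sqrt\Lambda .
\]
Average over $j$ inside the absolute value. Since $\kappa(w_{j'})\in\cR$, statement (2) follows. (Q.E.D.)

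\subsection{Preparation for Proof of Theorem \ref{T:dln}}

We construct a vector field that expands a matrix product and has small divergence everywhere. Matrices carry the Frobenius norm and inner product, and $\preceq$ is the order of symmetric matrices.

\begin{Lemma}\label{L:field}
Let $c_i$ range over the $d_i\times d_{i-1}$ matrices, $1\leq i\leq H$. Let $d_0=\tau_0\geq\tau_1\geq\dots\geq\tau_H=0$ be integers with $\tau_i\leq d_i$, and let $\delta>0$. There is a Borel vector field $V=(V_1,\dots,V_H)$, with $V_i$ depending only on $c_1,\dots,c_i$, that has the following properties.\\
(1) $\|V_i\|\leq C_\delta\|c_i\|$ and $V_i\cdot c_i\geq0$.\\
(2) For fixed $c_1,\dots,c_{i-1}$, the distributional divergence of $V_i$ in $c_i$ is at most $(\tau_{i-1}-\tau_i)(d_i-\tau_i)$.\\
(3) $V\cdot\nabla\|c_H\cdots c_1\|^2\geq(2-\delta)\|c_H\cdots c_1\|^2$ almost everywhere.
\end{Lemma}

\noindent(Proof of Lemma \ref{L:field}) We begin with a single $a\times b$ matrix $X$ and an integer $\tau\leq\min\{a,b\}$. Let $\Pi(X)$ be the orthogonal projection onto $\tau$ leading left singular vectors. We claim that
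\begin{equation}\label{eq:div}
\operatorname{div}\bigl((I-\Pi(X))X\bigr)\leq(a-\tau)(b-\tau)
\end{equation}
as a distribution. Let $\Psi(X)$ be half the squared distance from $X$ to the matrices of rank at most $\tau$. By the Eckart-Young theorem, the field in eq.(\ref{eq:div}) is $\nabla\Psi$ almost everywhere. Near a matrix $X_0$ of full rank, use block form in its singular bases, with $X_{11}$ of size $\tau\times\tau$. Then
\[
\Psi(X)\leq\tfrac12\|X_{22}-X_{21}X_{11}^{-1}X_{12}\|^2,
\]
with equality at $X_0$. Since $X_{12}$ and $X_{21}$ vanish at $X_0$, the Laplacian of the right hand side at $X_0$ is $(a-\tau)(b-\tau)$. The function $\Psi-\|X\|^2/2$ is an infimum of affine functions, hence concave. By Alexandrov's theorem, $\Psi$ is twice differentiable almost everywhere, and the singular part of $\Delta\Psi$ is nonpositive. This proves eq.(\ref{eq:div}).

Let $\Gamma_0=I$ and $\Gamma_i=c_i\Gamma_{i-1}c_i^T$, and denote differentiation along $V$ by a dot. Almost everywhere, $\operatorname{rank}\Gamma_i=\min\{d_0,\dots,d_i\}\geq\tau_i$. We set $V_i=0$ if this fails for an earlier index. For small $\delta$ we construct $V_i$ inductively so that
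\begin{equation}\label{eq:ind}
\dot\Gamma_i\succeq(2-C\delta)\Gamma_i-2\Gamma_i^{1/2}Y_i\Gamma_i^{1/2},\qquad
0\preceq Y_i\preceq I,\quad\tr Y_i\leq\tau_i,
\end{equation}
with $Y_i$ supported on the range of $\Gamma_i$. Here $C$ depends only on the sizes. For $i=0$, take $Y_0=I$.

For the inductive step write $c=c_i$, $\Gamma=\Gamma_{i-1}$ and $Y=Y_{i-1}$, and use an eigenbasis of the range of $\Gamma$. Order the positive eigenvalues $\gamma_a$, and divide them into clusters by cutting wherever two consecutive ones have ratio greater than $1+\delta$. Let $Y^0$ be the block diagonal part of $Y$ for these clusters. Define
\[
\Omega_{ab}=\frac{2\sqrt{\gamma_a\gamma_b}\,Y_{ab}}{\gamma_b-\gamma_a}
\]
when $a$ and $b$ lie in different clusters, and let all other entries be zero. Then $\Omega$ is skew, $\|\Omega\|\leq C/\delta$, and
\begin{equation}\label{eq:Omega}
\Omega\Gamma-\Gamma\Omega=2\Gamma^{1/2}(Y-Y^0)\Gamma^{1/2}.
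\end{equation}

We have $0\preceq Y^0\preceq I$ and $\tr Y^0\leq\tau_{i-1}$. Diagonalize $Y^0$ within each cluster, and raise its eigenvalues within $[0,1]$ until their sum is $\tau_{i-1}$. The resulting vector is a convex combination of $0$-$1$ vectors with the same sum. Hence
\[
Y^0\preceq\sum_lp_lQ_l,\qquad p_l\geq0,\quad\sum_lp_l=1,
\]
where the $Q_l$ are block diagonal orthogonal projections of rank $\tau_{i-1}$ inside the range of $\Gamma$. Let $\tilde\Gamma$ be obtained from $\Gamma$ by replacing each positive eigenvalue by the smallest one of its cluster. It commutes with every $Q_l$. Put
\[
X_l=c\,Q_l\tilde\Gamma^{1/2},\qquad S_l=X_lX_l^T,\qquad
V_i=c\,\Omega+\sum_lp_l(I-\Pi_l)\,c\,Q_l ,
\]
where $\Pi_l$ projects onto $\tau_i$ leading left singular vectors of $X_l$. All choices can be made semialgebraic, hence Borel.

Property (1) holds because $c\Omega\cdot c=0$ and $(I-\Pi_l)cQ_l\cdot c=\|(I-\Pi_l)cQ_l\|^2$.

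For property (2), note that $\Omega$, $p_l$, $Q_l$ and $\tilde\Gamma$ do not depend on $c$. The field $c\Omega$ has divergence zero. The field $(I-\Pi_l)cQ_l$ moves only the block $cQ_l$. The linear isomorphism $cQ_l\mapsto X_l$ turns it into the field of eq.(\ref{eq:div}) on $d_i\times\tau_{i-1}$ matrices, and a linear change of variables preserves divergence.

It remains to verify eq.(\ref{eq:ind}). We have $\dot\Gamma_i=c\dot\Gamma c^T+V_i\Gamma c^T+c\Gamma V_i^T$. For a vector $v$ put $\xi=\Gamma^{1/2}c^Tv$, so that $|\xi|^2=v^T\Gamma_iv$. The inductive hypothesis and eq.(\ref{eq:Omega}) give
\[
v^T\dot\Gamma_iv\geq(2-C\delta)|\xi|^2-2\sum_lp_l|Q_l\xi|^2+2\sum_lp_l\,v^T(I-\Pi_l)cQ_l\Gamma c^Tv .
\]
Write $\tilde\Gamma^{1/2}=N\Gamma^{1/2}$, where $N$ is diagonal and $(1-C\delta)I\preceq N\preceq I$. Then $v^TS_lv=|Q_lN\xi|^2$. Hence $S_l\preceq\Gamma_i$ and $|Q_l\xi|^2\leq v^TS_lv+C\delta|\xi|^2$. Moreover,
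\[
v^T(I-\Pi_l)cQ_l\Gamma c^Tv-v^T(I-\Pi_l)S_lv=v^T(I-\Pi_l)X_l(N^{-1}-N)\xi .
\]
This is $O(\delta|\xi|^2)$, because $\Pi_l$ commutes with $S_l$ and so $|X_l^T(I-\Pi_l)v|^2\leq v^TS_lv\leq|\xi|^2$. Therefore
\[
\dot\Gamma_i\succeq(2-C\delta)\Gamma_i-2\sum_lp_l\Pi_lS_l .
\]
Each $\Pi_lS_l$ lies between $0$ and $\Gamma_i$ and has rank at most $\tau_i$. So eq.(\ref{eq:ind}) holds with $Y_i=\sum_lp_l\Gamma_i^{-1/2}\Pi_lS_l\Gamma_i^{-1/2}$, the inverse being taken on the range of $\Gamma_i$.

Finally $Y_H=0$. Taking the trace of eq.(\ref{eq:ind}) and rescaling $\delta$ gives property (3). (Q.E.D.)

\subsection{Proof of Theorem \ref{T:dln}}

In this model $K$ and $\int f^2q\,dx$ are both comparable to $\|B_H\cdots B_1-B^*\|^2$ on bounded sets, so the Fundamental Conditions hold. Let $G$ be the smoothing of $\rho$ given by Lemma \ref{L:smooth}. By Lemma \ref{L:DV}, $n\cE(\sqrt\rho)\to0$. Hence, for every fixed $T$,
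\begin{equation}\label{eq:flat}
\frac1Z\int_{t\leq T}|\nabla G|\,dw\to0,\qquad m(T):=\frac1Z\int_{t\leq T}G\,dw\leq C_T .
\end{equation}
All limits in this proof are uniform over the samples and initial distributions allowed by the Convention. Steps 1--3 will show that, for every $\delta>0$ and all $T\geq1$,
\begin{equation}\label{eq:growth}
\limsup_{n\to\infty}m(T)\leq C_\delta T^{\lambda+\delta}.
\end{equation}

\medskip\noindent{\it Step 1: balanced points.}
Let $S_i=B_iB_i^T-B_{i+1}^TB_{i+1}$ for $0<i<H$, and let $S_0=0$ and $S_H=0$. A point is called balanced if all $S_i$ vanish. Consider the norm-decreasing flow $\Phi_s$ familiar from the theory of \citet{KN},
\[
dB_i/ds=B_iS_{i-1}-S_iB_i .
\]
It preserves the product $B_H\cdots B_1$, and $d|w|^2/ds=-2\sum_i\|S_i\|^2$. Thus it preserves $K$ and maps $W$ into $W$, and every orbit in $W_0$ accumulates at a balanced point.

At a balanced point of $W_0$, the range of $B_i$ is the row space of $B_{i+1}$. Every $B_i$ has rank $r=\operatorname{rank}B^*$, and its nonzero singular values are the $H$-th roots of those of $B^*$. So all these points have the same norm. They lie in the interior of $W$, because some orbit in $W_0$ starts there.

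Fix such a point, and choose orthonormal bases in which $B_i=\operatorname{diag}(a_i^*,0)$ with $a_i^*$ invertible of size $r$. Near it, define recursively
\[
B_iE_{i-1}=E_i\begin{pmatrix}a_i&b_i\\0&c_i\end{pmatrix},\qquad
E_i=\begin{pmatrix}I&0\\e_i&I\end{pmatrix},\qquad E_0=I .
\]
The entries of $(a_i,b_i,c_i,e_i)_{i=1}^H$ are analytic local coordinates, and
\[
B_H\cdots B_1=\begin{pmatrix}a&b\\e_Ha&e_Hb+c_H\cdots c_1\end{pmatrix}.
\]
Here $a=a_H\cdots a_1$, and $b$ is $a_H\cdots a_2b_1$ plus terms free of $a_1$ and $b_1$. We may therefore replace $(a_1,b_1)$ by $(a,b)$. Let $z=(a-a_H^*\cdots a_1^*,\,b,\,e_H)$, and let $v$ denote the remaining coordinates other than the $c_i$, centered at the point. Then
\[
K\asymp\tilde K:=|z|^2+\|c_H\cdots c_1\|^2 .
\]
Let $\zeta$ be a smooth cutoff in this coordinate neighborhood that equals one near the origin. We take it to be a product of nonnegative nonincreasing functions of $|z|$, $|v|$ and each $\|c_i\|$.

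Finitely many open sets on which such a cutoff equals one cover the balanced points of $W_0$. Call their union $O$. By compactness, $W_0$ is covered by finitely many relatively open sets $\mathcal D\subset W$, each having a time $s_{\mathcal D}$ with $\Phi_{s_{\mathcal D}}(\mathcal D)\subset O$.

\medskip\noindent{\it Step 2: the value of $\lambda$.}
We use the following theorem of \citet{LR}, which builds on \citet{Aoyagi}: the RLCT of $\|c_H\cdots c_1\|^2$ at the origin is half the codimension of $\{c_H\cdots c_1=0\}$.

Let $c_i$ have size $d_i\times d_{i-1}$, and put $\tau_0=d_0$. The set on which $c_i\cdots c_1$ has rank $\tau_i$ for every $i$ has codimension $\sum_i(\tau_{i-1}-\tau_i)(d_i-\tau_i)$, since $c_i$ must have rank $\tau_i$ on a given subspace of dimension $\tau_{i-1}$. By the covering in Step 1, $\lambda$ is the RLCT of $\tilde K$ at the origin. Thresholds add for sums in separate variables, so
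\begin{equation}\label{eq:lam}
2\lambda=\dim z+\sum_{i=1}^H(\tau_{i-1}-\tau_i)(d_i-\tau_i)
\end{equation}
for some sequence $(\tau_i)$ as in Lemma \ref{L:field}. If some $d_i$ is zero, the product vanishes identically, and eq.(\ref{eq:lam}) holds with $\tau_i=\min\{d_0,\dots,d_i\}$.

\medskip\noindent{\it Step 3: the growth bound.}
Take $V$ from Lemma \ref{L:field} for this sequence, and put $\tilde V=z\cdot\partial_z+V$. By property (2), Fubini's theorem and eq.(\ref{eq:lam}),
\[
-\int\tilde V\cdot\nabla F\leq2\lambda\int F
\]
for every smooth $F\geq0$ with compact support, the integrals being taken in the coordinates $(z,c,v)$. Choose $F=G\,\zeta\,\chi(n\tilde K/(\Lambda T))$, and put $\tilde m(T)=Z^{-1}\int F$. By property (1), $\tilde V$ is bounded on the support of $\zeta$ and $\tilde V\cdot\nabla\zeta\leq0$. By property (3), $\tilde V\cdot\nabla\tilde K\geq(2-\delta)\tilde K$. With $\chi'\leq0$ and eq.(\ref{eq:flat}), we obtain
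\[
(2-\delta)\,T\tilde m'(T)\leq2\lambda\,\tilde m(T)+o(1),
\]
locally uniformly in $T\geq1$. As $\tilde m(1)\leq C$, this gives $\tilde m(T)\leq CT^{2\lambda/(2-\delta)}+o(1)$. Since $\delta$ is arbitrary, the part of $m(T)$ coming from $O$ satisfies eq.(\ref{eq:growth}).

For $0\leq s\leq s_{\mathcal D}$, the map $\Phi_s$ is injective and preserves $t$. Its speed is bounded above and its Jacobian is bounded below. Therefore
\[
\int_{\mathcal D\cap\{t\leq T\}}G\,dw\leq C\int_{O\cap\{t\leq T\}}G\,dw+C\int_{t\leq T}|\nabla G|\,dw .
\]
For large $n$ the sets $\mathcal D$ cover $\{t\leq T\}$. This proves eq.(\ref{eq:growth}).

\medskip\noindent{\it Step 4: larger thresholds carry no mass.}
For $k_j>0$, let $m_{\alpha j}(T)=\langle\theta_j\chi(t/T)\rangle_\alpha$. Lemma \ref{L:parts} with $\omega=\chi(t/T)$ gives
\[
Tm_{\alpha j}'(T)=\lambda_jm_{\alpha j}(T)+o(1),
\]
locally uniformly in $T$. Thus $m_{\alpha j}(T)=T^{\lambda_j}m_{\alpha j}(1)+o(1)$. Also $m_{\alpha j}(T)\leq Cm(2T)$. If $\lambda_j>\lambda$, take $\delta<\lambda_j-\lambda$ in eq.(\ref{eq:growth}) and let $T\to\infty$ after $n\to\infty$. It follows that $m_{\alpha j}(1)\to0$, and hence $m_{\alpha j}(T)\to0$ for every $T$.

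Since $\theta_{i(u)}\geq1/d$ and $\langle t\omega_0\rangle\leq C$, we get
\[
\langle\mathbf 1\{\kappa_\alpha>\lambda\}\,\omega_0\rangle_\alpha\leq o(1)+C/T
\]
for every $T$. By eq.(\ref{eq:c1}), $\mu(\kappa>\lambda)\to0$. The theorem follows from eq.(\ref{eq:L1}) and eq.(\ref{eq:dec}). (Q.E.D.)

\section{A Method for Reading the Output of a Chain}

\subsection{Comparing Several Runs}

Suppose that several runs of length at least $n$ disagree at the order $\log n$. By Corollary \ref{C:bound}, with high probability none of them is too small at that order. The smallest value should therefore be reported, rather than the mean. For a fixed number of runs, the minimum is consistent as soon as one run is. By Theorem \ref{T:main}, the difference between the mean outputs of two admissible initializations measures the difference between their divergences from the posterior. No density has to be estimated for this purpose.

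\subsection{Two Examples}

In both examples the model is $\mathcal N(\phi(w),1)$, the truth is $\mathcal N(0,1)$, and the prior is uniform on the unit ball. Thus $K=\phi^2/2$.

\medskip\noindent
{\bf Example 1.} (The divergence can persist without a barrier of the loss.) Given $b\geq1$, let $d>8b+4$, $w=(x,y)\in\RR^{d-1}\times\RR$, and
\[
\phi(w)=y^2(|x|^2-y^2).
\]
Since $K$ is homogeneous, $W_0$ is connected and contains all critical points of $K$. Let $N=n/\Lambda$ and $\mathcal C=\{2y>|x|\}$. On the unit sphere, $K$ vanishes to order four along $y=0$ and to order two along $|y|=|x|$. Polar coordinates give $Z\asymp N^{-1/4}$ and $\pi(\mathcal C)\asymp N^{-1/4}$. So $\lambda=1/4$, and $\nu=\pi(\cdot\,|\mathcal C)\leq CN^{1/4}\pi$ is admissible.

With probability tending to one, the first $n^b$ proposals are all shorter than $n^{-1/3}$. A point within $n^{-1/3}$ of the cone $2y=|x|$ satisfies $|w|\leq n^{-1/8}$ or $K\geq c|w|^8$. These points therefore have $\pi$-mass $O(N^{1/4-d/8})$. Hence the chain leaves $\mathcal C$ within $n^b$ steps with probability at most $Cn^bN^{1/2-d/8}+o(1)=o(1)$.

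Let $n\leq J\leq n^b$. Then $\mu(\mathcal C)\to1$, so $D(\mu\|\pi)\geq(1/4-o(1))\Lambda$, while $\log\rho\leq\Lambda/4+C$. Thus $J^{-1}\sum_j\log\rho(w_j)=\Lambda/4+o_p(\Lambda)$, and Theorem \ref{T:main} gives
\[
\WB_J=\cF+\tfrac14\log n+o_p(\log n).
\]
The chain reports the coefficient $1/2$ instead of $1/4$, for a time that is an arbitrarily large power of $n$. Theorem \ref{T:dln} therefore does not extend to all models with a connected optimal set.

\medskip\noindent
{\bf Example 2.} (For this kernel, the exponent in $J\geq n$ is sharp.) Given $0<\delta<1$, let $d=1$ and $\phi(w)=w^k$ with an integer $k\geq8/\delta$. Let $\nu$ be uniform on $|w|\leq n^{-1/2}$, and let $J=\lfloor n^{1-\delta}\rfloor$. On $|w|\leq n^{-\delta/3}$ we have $|U|\leq Cn^{-2}$. By Kolmogorov's inequality, a random walk with increments $\mathcal N(0,1/n)$ stays in this interval for $J$ steps with probability tending to one. The probability that the chain rejects one of these steps is $O(1/n)$. Hence
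\[
\WB_J=nL_n(w_0)+o_p(1)=\cF-\frac{\log n}{2k}+o_p(\log n),
\]
and the conclusions of Theorem \ref{T:main} and Corollary \ref{C:bound} both fail.

\section{Discussion}

We consider the results in relation to three neighboring subjects.

\subsection{WBIC and Variational Bounds}

The variational free energy of a trial distribution exceeds $\cF$ by its divergence from the posterior. Evaluating it requires the entropy of the trial distribution, which is not available for a Markov chain. Theorem \ref{T:equi} shows that, for a nearly stationary distribution, the entropy can be read from the energy. Indeed,
\[
D(\mu\|\varphi)=D(\mu\|\pi)-\int U\,d\mu-\log Z=\log n\int U\,d\mu+O(\sqrt{\log n}).
\]
The inverse temperature $1/\log n$ supplies exactly this conversion factor. So the penalty term of the computed WBIC is the information that the chain has gained relative to the prior. This gives a rigorous finite-time interpretation of the kind sought by \citet{Ohzeki}, with no effective loss assumed.

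\subsection{Other Samplers and Limitations}

The idea that a time-averaged law is nearly stationary long before mixing is used by \citet{Bala} and \citet{Cheng} for Langevin algorithms. Lemma \ref{L:DV} is a form of that idea. The new content of Theorem \ref{T:equi} is that, for an analytic loss, near stationarity alone ties the energy to the entropy.

Theorems \ref{T:main}--\ref{T:dln} use only two properties of the kernel: it preserves $\pi$, and its Dirichlet form is at least a constant times $\cE$. They therefore hold for every mixture that gives fixed positive weight to $P$ and the remaining weight to other $\pi$-invariant moves. A fixed localization as in \citet{Lau} is a change of the prior and is also covered.

Unadjusted stochastic gradient methods are not covered, since they do not preserve $\pi$. The model is fixed as $n\to\infty$, and we make no claim about the dependence of the constants on $d$. For a chain that starts far from $W_0$, we have proved only the one-sided bound of Corollary \ref{C:bound}.

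\subsection{Algebraic Geometry and Dynamics}

In equilibrium, only the smallest element of $\cR$ affects the leading term. Theorem \ref{T:plateau} and Example 1 show that larger elements can be observed as plateaus of an unmixed chain. The set $\cR$ depends on the resolution, and not all of its elements occur. In deep linear networks only $\lambda$ occurs once $J/(n\log n)\to\infty$, although $W_0$ can have components of many dimensions. We have not determined, for a general singularity, which plateaus occur or how long they last.

\section{Conclusion}

After $n$ Metropolis steps from an admissible start, the mean error of WBIC is the Kullback-Leibler divergence of the sampled distribution from the tempered posterior, up to the order of the equilibrium fluctuation. This gives a one-sided guarantee without mixing and a necessary and sufficient condition for consistency. The condition holds in all deep linear networks after slightly more than $n\log n$ steps, while in other singular models it can fail for an arbitrarily long polynomial time.

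\end{document}
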